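# Infinitely Many-Armed Bandits with Budget Constraints: Competing with a Clairvoyant under Arbitrary Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider budgeted bandits with an unlimited supply of independent arms, where the rewards and costs of each arm form an arbitrary stationary process. No mixing condition is imposed, so no number of pulls gives a useful confidence interval for an arm. We show that fresh arms can replace both concentration and foresight. The benchmark is a clairvoyant who sees the entire future of $K$ arms and spends the budget $B$ optimally in $O(B)$ pulls. For rested arms, a nested stop-loss algorithm has regret $O(\sqrt{KB}\log^2B)$ against this benchmark on every reservoir. For restless arms, the same algorithm has regret $\tilde O(\sqrt{KSB})$ against a clairvoyant with fewer than $S$ switches, for all $S$ at once. Both rates are optimal up to logarithms. The supply of arms is essential: in the rested model, a player with $O(K)$ arms can be forced to have linear regret. We also determine the minimax regret against the best reward-to-cost ratio up to constant factors. Under the usual tail condition with exponent $\beta$, it is $\Theta(B^{(\beta+1)/(\beta+2)})$.

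## 1 Introduction

In an infinitely many-armed bandit, the player may at any time draw a new arm from a reservoir. The problem goes back to Berry et al. (1997). It was developed by Wang, Audibert, and Munos (2009), Bonald and Proutière (2013), and Chan and Hu (2018), among others.

Li and Xia (2017) gave each pull a random cost and replaced the horizon by a budget $B$. They assume that a new arm has an $\epsilon$-optimal reward-to-cost ratio with probability $\Theta(\epsilon^\beta)$. They obtain regret $\tilde O(B^{\max\{1/2,\,\beta/(1+\beta)\}})$ and leave distribution-free bounds open. Like their predecessors, they assume that the pulls of an arm are i.i.d. This is a strong assumption for their applications, such as advertising auctions and cloud spot markets, where prices and returns can stay high or low for long periods.

Dependent pulls have been studied for finitely many arms. This includes rested arms, which evolve only when pulled (Anantharam, Varaiya, and Walrand 1987; Tekin and Liu 2012), and restless arms, which evolve in every round (Ortner et al. 2012; Grünewälder and Khaleghi 2019). The bounds depend on spectral gaps, mixing coefficients or similar quantities. Grünewälder and Khaleghi also compare with hindsight, for Gaussian processes with slowly decaying covariance.

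Adversarial methods avoid mixing in one case. For restless arms with unit costs and known $S$, Exp3.S has regret $\tilde O(\sqrt{KSB})$ (Auer et al. 2002). This does not cover rested arms, and with budgets adversarial methods in general give only approximation ratios (Immorlica et al. 2019).

This paper shows that with infinitely many arms, stationarity alone is enough, even against a clairvoyant. The contributions have two parts.

**Algorithm:** We introduce the *Nested Stop-Loss* algorithm (NSL). It drops an arm when the arm's account turns negative, and it drops a threshold when that threshold has lost a fixed amount. It lowers its target when all thresholds have been dropped. It uses no confidence intervals and never returns to an arm (Section 3). It extends to unknown budgets (Section 5).

**Theoretical analysis:** NSL has square-root regret against a clairvoyant with $K$ arms, on every stationary reservoir (Theorem 1). The key is a pathwise inequality: wherever the clairvoyant makes a large profit, a stop-loss rule would have done well from many starting points. By stationarity, a new arm is likely enough to begin at such a point. We also give bounds without logarithms for two simpler rules (Theorem 2). Lower bounds on the regret and on the number of arms needed complete the picture (Theorems 3 and 4).

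The closest earlier argument is that of Bayati et al. (2020); see also Jedor, Louëdec, and Perchet (2021). Bayati et al. analyze the greedy algorithm on many i.i.d. arms through the probability that a running mean never falls below a threshold. For $\beta=1$ and a broad class of rewards they obtain $\tilde O(B^{2/3})$. Theorem 2(b) follows their approach. Lemma 1 is a classical counting argument behind ballot theorems and the maximal ergodic theorem (Riesz 1945; Takács 1967). Trading information for additional draws is in the spirit of Bulow and Klemperer (1996), and adaptive aspiration levels appear in Gilboa and Schmeidler (1996).

## 2 Problem Formulation

A *reservoir* is a probability distribution over laws of stationary processes with values in $[0,1]^2$. Independently for each arm $i$, a law is drawn from the reservoir. A path $(r_i(n),c_i(n))_{n\ge1}$ of rewards and costs is then drawn from that law. Rewards and costs within a path may depend on each other in any way. We assume that $\sum_nc_i(n)=\infty$ almost surely, which holds for ergodic arms with positive mean cost.

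We treat two models.

- **Rested:** the $n$-th pull of arm $i$ returns $(r_i(n),c_i(n))$.
- **Restless:** a pull of arm $i$ in round $t$ returns $(r_i(t),c_i(t))$.

The player sees only the outcomes of its own pulls. The game ends with the pull that takes the total cost above $B\ge2$. The player's reward $\mathrm{Rew}$ is the total reward of all earlier pulls. We number arms in order of first use. For a path and an interval $I$ of indices, $R(I)$ and $C(I)$ denote the total reward and cost in $I$.

**The clairvoyant benchmark.** Fix an integer $K\ge1$ and a number $T\ge B$, and put $\Lambda=T/B$. A *plan* is a sequence of at most $T$ pulls of arms $1,\dots,K$ with total cost at most $B$. A *segment* of a plan is a maximal run of pulls of one arm. Define
$$\mathrm{OPT}_{K,S}=\mathbb E\big[\text{largest reward of a plan with at most }S\text{ segments}\big].$$
The maximum is inside the expectation, so the plan is chosen after seeing all the paths. In the rested model the order of pulls is irrelevant, and $\mathrm{OPT}_K:=\mathrm{OPT}_{K,K}$ is the offline knapsack optimum over all plans.

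The cap $T$ applies only to the benchmark. If all costs are at least $\lambda$, the cap $T=B/\lambda$ is no restriction. With unit costs we take $T=B$ to be an integer.

**The ratio benchmark.** Let $(u^r,u^c)$ be the mean reward and mean cost under an arm's law, and let $\mu$ be the distribution of this pair. For this benchmark only, we assume $u^c\ge\lambda>0$. Put
$$\rho=u^r/u^c,\qquad \rho^*=\operatorname{ess\,sup}\rho,\qquad \Delta=\rho^*-\rho,\qquad \mathcal R=B\rho^*-\mathbb E\,\mathrm{Rew}.$$
The function
$$h(\epsilon)=\mathbb E\big[u^c(\epsilon-\Delta)^+\big]=\mathbb E\big(u^r-(\rho^*-\epsilon)u^c\big)^+$$
is convex and strictly increasing on $[0,\infty)$, with $h(0)=0$ and $h(\epsilon)\le\epsilon$. Let $\epsilon_B$ be the solution of
$$B\,\epsilon_B\,h(\epsilon_B)=1.\tag{1}$$
Then $B\epsilon_B\ge\sqrt B$. The tail condition of Li and Xia is
$$\mathbb P\{\Delta<\epsilon\}=\Theta(\epsilon^\beta).\tag{2}$$
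It gives $h(\epsilon)=\Theta(\epsilon^{\beta+1})$ and $B\epsilon_B=\Theta(B^{(\beta+1)/(\beta+2)})$. None of the theorems below assumes (2).

## 3 Algorithms

The building block is the *$\theta$-rule*. Pull a new arm until its total reward is strictly less than $\theta$ times its total cost. Then discard it and repeat. A discarded arm falls short of the rate $\theta$ by at most $\theta$ in total, however long it was held.

The best $\theta$ is unknown. Moreover, to earn at rate $a$ it may be best to use a threshold well above $a$, so that the margin pays for the discarded arms. NSL therefore searches over both the level $a$ and a margin $\delta$. Its parameters are
$$M=\lceil\log_2T\rceil,\qquad G=\sqrt{\Lambda KT},\qquad D=2MG,\qquad \mathcal D_M=\{2^{-2},\dots,2^{-M-1}\}.\tag{3}$$
Note that $G\ge\Lambda\ge1$.

**Algorithm 1: Trial$(a,\delta)$ subroutine**

1. Follow the $\theta$-rule with $\theta=a/(1-\delta)$, starting with a new arm.
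2. After each discard, return if (reward of this trial) $-\ a\cdot$(cost of this trial) $<-G$.

**Algorithm 2: NSL**

1. *Input:* $K,B,T$. Set $u\leftarrow\Lambda$.
2. Start an *epoch*: set $s\leftarrow1+$ (total cost so far).
3. Start a *sweep*: set $a\leftarrow(u-D/s)^+$, and run Trial$(a,\delta)$ for each $\delta\in\mathcal D_M$ in turn.
4. When all $M$ trials have returned, the sweep is *completed*. Set $u\leftarrow a$ and go to step 3.
5. *Interrupt:* after any pull at which $1+$ (total cost) $\ge2s$, abandon the current arm and sweep and go to step 2.

In the rested model we also analyze the ratio version of the greedy algorithm.

**Algorithm 3: Greedy$(N)$**

1. Draw $N$ arms.
2. Always pull an arm with the largest ratio of total reward to total cost. The ratio is $+\infty$ if the total cost is zero.

The $\theta$-rule and NSL never return to an arm. In the restless model, the round in which a new arm is first pulled depends only on the other arms. By independence and stationarity, its path from that round on is distributed as a fresh path, independently of the past. So these two algorithms have the same law of observations in both models, and we may compute their rewards in the rested model.

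All these rules exhaust the budget almost surely. Either some arm is pulled infinitely often, or infinitely many arms are drawn, and the first costs of those arms are i.i.d. with positive mean.

## 4 Theoretical Analysis

Given a real sequence $(x_n)$ and $j\le k$, say that $j$ *survives through* $k$ if $x_j+\dots+x_l\ge0$ for all $l\in[j,k]$.

**Lemma 1.** *If $x_1,\dots,x_k\le1$, then at least $x_1+\dots+x_k$ indices $j\in[1,k]$ survive through $k$.*

*Proof.* Let $\sigma_l=x_1+\dots+x_l$ with $\sigma_0=0$, and let $m_j=\min_{j\le l\le k}\sigma_l$. Then $m_j-m_{j-1}=(m_j-\sigma_{j-1})^+\le x_j^+\le1$. This difference is positive only if $j$ survives through $k$. The differences sum to $m_k-m_0\ge\sigma_k$. ∎

### 4.1 Upper Bound for NSL

**Theorem 1.** *For every reservoir, NSL satisfies the following bounds, with $M=\lceil\log_2T\rceil$.*

*(a) In the rested model,*
$$\mathrm{OPT}_K-\mathbb E\,\mathrm{Rew}\le52M^2\sqrt{\Lambda KT}.$$

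*(b) In the restless model, for every $S\ge1$,*
$$\mathrm{OPT}_{K,S}-\mathbb E\,\mathrm{Rew}\le\big(4M\sqrt S+40M^2\big)\sqrt{\Lambda KT}.$$

The proof has four steps. The first is a pathwise inequality. The second shows that, at each level $a$, either some trial is profitable or the clairvoyant earns little more than $aB$. The third shows that NSL is unlikely to reject a profitable level. The fourth combines them.

**(S1): Bound the profit of an interval.**

In (S1) and (S2), the numbers $a\ge0$ and $H>0$ and the integer $M\ge1$ are arbitrary. For $\delta\in\mathcal D_M$, define survival with respect to $x_n=(1-\delta)r(n)-ac(n)\le1$. Put
$$Z_\delta(j)=\sum_{k\ge j}r(k)\mathbf 1\{j\text{ survives through }k\},$$
$$Y_\delta(j)=\min\{\delta Z_\delta(j),H\},\qquad A_\delta(I)=\sum_{j\in I}Y_\delta(j).$$
Thus $Z_\delta(j)$ is the reward that the threshold $a/(1-\delta)$ would collect from position $j$ before the discarding pull.

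**Lemma 2.** *For every path and every finite interval $I$,*
$$R(I)-aC(I)\le2^{-M}|I|+\sum_{\delta\in\mathcal D_M}\Big(\sqrt{8A_\delta(I)}+\frac{4A_\delta(I)}H\Big).\tag{4}$$

*Proof.* For $\alpha\in[0,1]$, let
$$F(\alpha)=\max_U\{(1-\alpha)R(U)-aC(U)\},$$
where $U$ ranges over the suffixes of $I$, including the empty one. We have $F(0)\ge R(I)-aC(I)$, $F(1)=0$, and $F(0)-F(2^{-M})\le2^{-M}|I|$.

Let $U_\delta$ attain $F(2\delta)$, and put $y_\delta=\delta R(U_\delta)$. Using $U_\delta$ as a candidate for $F(4\delta)$ gives $F(2\delta)-F(4\delta)\le2y_\delta$. Telescoping,
$$R(I)-aC(I)\le2^{-M}|I|+2\sum_{\delta\in\mathcal D_M}y_\delta.\tag{5}$$

Fix $\delta$ with $y=y_\delta>0$, and write $U=U_\delta$. For $k\in U$, let $U^k$ be the prefix of $U$ ending at $k$. Then $(1-2\delta)R(U^k)-aC(U^k)\ge0$, since otherwise deleting $U^k$ would give a better suffix. Hence $\sum_{n\in U^k}x_n\ge\delta R(U^k)$. By Lemma 1, at least $\delta R(U^k)$ indices of $U^k$ survive through $k$.

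For $j\in U$, let
$$z_j=\delta\sum_{k\in U,\,k\ge j}r(k)\mathbf 1\{j\text{ survives through }k\}.$$
Exchanging the order of summation,
$$\sum_{j\in U}z_j\ge\delta^2\sum_{k\in U}r(k)R(U^k)\ge\frac{\delta^2R(U)^2}2=\frac{y^2}2.$$
Since $0\le z_j\le y$, we have $Y_\delta(j)\ge\min\{z_j,H\}\ge z_j\min\{1,H/y\}$. Therefore $y\min\{y,H\}\le2A_\delta(I)$, which gives
$$y\le\sqrt{2A_\delta(I)}+2A_\delta(I)/H.$$
Substituting into (5) proves (4). ∎

**(S2): Bound the clairvoyant.**

Call the level $a$ *$(H,M)$-attainable* if $\mathbb E\,Y_\delta(1)\ge2a$ for some $\delta\in\mathcal D_M$. The expectation is over both the draw of an arm and its path.

To treat the two models together, write $\mathrm{OPT}=\mathrm{OPT}_{K,S}$ in the restless model. In the rested model, write $\mathrm{OPT}=\mathrm{OPT}_K$ and set $S=8$.

**Lemma 3.** *If $a\in[0,\Lambda]$ is not $(H,M)$-attainable, then $\mathrm{OPT}\le aB+\mathcal E(H,M)$, where*
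$$\mathcal E(H,M)=2^{-M}T+4M\sqrt{\Lambda KST}+\frac{8M\Lambda KT}H.$$

*Proof.* For each $\delta$, the sequence $Y_\delta(j)$ is stationary with mean less than $2\Lambda$. Let $A_{i,\delta}$ denote $A_\delta$ for arm $i$, and put $W_\delta=\sum_{i\le K}A_{i,\delta}([1,T])$. Then $\mathbb EW_\delta\le2\Lambda KT$.

A restless plan consists of at most $S$ disjoint intervals of rounds, each on one arm. A rested plan consists of one interval $[1,n_i]$ on each arm, with $\sum_in_i\le T$. In both cases, sum (4) over the intervals of the best plan.

The left sides add up to at least the plan's reward minus $aB$. The first terms on the right add up to at most $2^{-M}T$. For each $\delta$, the last terms add up to at most $4W_\delta/H$, whose expectation is at most $8\Lambda KT/H$. It remains to show that, for each $\delta$, the square roots contribute at most $4\sqrt{\Lambda KST}$ in expectation.

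In the restless model, the square roots add up to at most $\sqrt{8SW_\delta}$ by Cauchy–Schwarz. Jensen's inequality gives the claim.

In the rested model, for any $\eta>0$,
$$\sum_{i\le K}\sqrt{A_{i,\delta}([1,n_i])}\le\eta T+\sum_{i\le K}\max_{0\le n\le T}\Big(\sqrt{A_{i,\delta}([1,n])}-\eta n\Big).$$
By Fact A.1 in the appendix, the right side has expectation at most $\eta T+4\Lambda K/\eta$. For $\eta=2\sqrt{\Lambda K/T}$ this equals $4\sqrt{\Lambda KT}$. Multiplying by $\sqrt8$ gives the claim with $S=8$. ∎

**(S3): Bound the reward of NSL.**

From now on $M,G,D$ are given by (3), and $H=G/(2\ln T)$.

**Lemma 4.** *At every moment, up to and including the last pull, NSL satisfies*
$$\text{total reward}\ \ge\ u\cdot(\text{total cost})-19M^2G.\tag{6}$$
*Suppose also that $v\le\Lambda$ and that every $a\in[0,v)$ is $(H,M)$-attainable. Then $u\ge v$ throughout the game with probability at least $1-3/T$.*

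*Proof.* **(S3-1): Accounting.** When a trial draws an arm, its reward minus $a$ times its cost is at least $-G$. The arm's own contribution is nonnegative before the discarding pull and at least $-a$ after it. Since $a\le\Lambda\le G$, every sweep, whether completed or not, earns at least $a\cdot(\text{its cost})-D$.

Fix a moment and regard the current epoch as ending there. Let $s_e$ be one plus the total cost at the end of epoch $e$, and let $u_e$ be the value of $u$ at that time. Put $s_0=1$ and $u_0=\Lambda$. Then $s_e-s_{e-1}\le s_{e-1}+1\le2s_{e-1}$.

A sweep with $a=0$ never discards an arm, so it is never completed. Each completed sweep in epoch $e$ therefore lowers $u$ by exactly $D/s_{e-1}$, and there are $s_{e-1}(u_{e-1}-u_e)/D$ of them. The epoch has at most one other sweep. All its sweeps have $a\ge u_e-D/s_{e-1}$. So the epoch earns at least
$$\Big(u_e-\frac D{s_{e-1}}\Big)(s_e-s_{e-1})-s_{e-1}(u_{e-1}-u_e)-D\ \ge\ u_es_e-u_{e-1}s_{e-1}-3D.$$
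There are at most $1+\log_2(B+1)\le3M$ epochs. Summing over them and using $9MD+\Lambda\le19M^2G$ proves (6).

**(S3-2): Attainable levels are rarely rejected.** Consider a trial with $\mathbb E\,Y_\delta(1)\ge2a$, and condition on the past. Let $Y^{(1)},Y^{(2)},\dots$ be the values of $Y_\delta(1)$ on the unused arms. They are i.i.d.

If the $l$-th of these arms is discarded with totals $R$ and $C$, then $(1-\delta)R-aC\ge-a$. Hence
$$R-aC\ge\delta R-a\ge Y^{(l)}-a.$$
So the trial can return only if $\sum_{l\le n}(Y^{(l)}-a)<-G$ for some $n$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-Y^{(l)}/H}\le1-a/H\le e^{-a/H}$. Thus $\exp\big(-\sum_{l\le n}(Y^{(l)}-a)/H\big)$ is a nonnegative supermartingale. By the maximal inequality, the trial returns with probability at most $e^{-G/H}=T^{-2}$.

It follows that a sweep at an attainable level is completed with conditional probability at most $T^{-2}$. There are at most $\Lambda(B+1)/D\le T$ completed sweeps, and at most $1+\log_2(B+1)\le2T$ others. With probability at least $1-3/T$, no sweep at an attainable level is completed. On this event $u$ is never set below $v$. ∎

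**(S4): Combine the bounds.**

Put $v=(\mathrm{OPT}-\mathcal E(H,M))/B$. Then $v\le\Lambda$, because $\mathrm{OPT}\le T$. By Lemma 3, every $a\in[0,v)$ is attainable.

Apply Lemma 4 at the last pull, and subtract the reward of that pull. Since $u\ge0$ and $vB\le T$, we get
$$\mathbb E\,\mathrm{Rew}\ge vB-4-19M^2G.$$
Also $\mathcal E(H,M)\le1+4MG\sqrt S+16M^2G$. The regret is therefore at most $4MG\sqrt S+40M^2G$. This is (b), and $S=8$ gives (a). ∎

### 4.2 Upper Bounds without Logarithms

**Theorem 2.** *The following hold for every reservoir, with $u^c\ge\lambda$ in (a) and (b).*

*(a) In both models, the $\theta$-rule with $\theta=(\rho^*-\epsilon_B)^+$ has $\mathcal R\le(1+\rho^*)B\epsilon_B$.*

*(b) In the rested model, Greedy$(N)$ has $\mathcal R\le\rho^*N+2B\,h^{-1}(1/N)$.*

*(c) In the rested model with unit costs, Greedy$(N)$ satisfies, for every $K$,*
$$\mathrm{OPT}_{K,1}-\mathbb E\,\mathrm{Rew}\le N+5KT/N.$$

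*Proof.* For $\theta\ge0$, put $x_n=r(n)-\theta c(n)$. Let $\tau(\theta)\in\{0,1,\dots,\infty\}$ be the number of indices $k$ through which $1$ survives. Lemma 1 and stationarity give
$$\mathbb E(x_1+\dots+x_n)^+\le\sum_{k=1}^n\mathbb P\{\tau(\theta)\ge k\}=\mathbb E\min\{\tau(\theta),n\}.\tag{7}$$
Apply (7) conditionally on the arm's law, divide by $n$, and let $n\to\infty$. The conditional probability that $\tau(\theta)=\infty$ is at least $(u^r-\theta u^c)^+$. Hence
$$\mathbb P\{\tau(\rho^*-\epsilon)=\infty\}\ge h(\epsilon)\qquad(0\le\epsilon\le\rho^*).\tag{8}$$

Suppose that a player uses at most $n$ arms, and pulls an arm only when its current totals satisfy $R\ge\theta C$. Deleting the last pull of each arm shows that
$$\mathrm{Rew}\ge\theta(B-n).\tag{9}$$

(a) The claim is trivial if $\epsilon_B\ge\rho^*$. Otherwise, by (8) and (1), the expected number of arms used is at most $1/h(\epsilon_B)=B\epsilon_B$. Now apply (9).

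(b) Let $L$ be the supremum of those $\theta\in[0,\rho^*]$ for which some arm $i\le N$ has $\tau_i(\theta)=\infty$. Greedy always pulls an arm whose ratio is at least $L$. So $\mathrm{Rew}\ge LB-\rho^*N$ by (9).

Put $\epsilon_0=h^{-1}(1/N)$. By convexity, $Nh(\epsilon)\ge\epsilon/\epsilon_0$ for $\epsilon\ge\epsilon_0$. By (8),
$$\rho^*-\mathbb EL\le\int_0^\infty e^{-Nh(\epsilon)}\,d\epsilon\le2\epsilon_0.$$

(c) Now let $L$ be the supremum of those $\theta\in[0,1]$ with $\sum_{i\le N}\min\{\tau_i(\theta),T\}\ge T$. For such a $\theta$, before each of the first $T$ rounds some arm has had fewer than $\tau_i(\theta)$ pulls. That arm has ratio at least $\theta$. Deleting the last pull of each arm within these rounds gives $\mathrm{Rew}\ge LT-N$.

Let $f(\theta)=\mathbb E(R([1,T])/T-\theta)^+$. Apply Markov's inequality to $\exp(-\sum_i\min\{\tau_i(\theta),T\}/T)$. Using (7) and $e^{-x}\le1-0.6x$ on $[0,1]$, we get
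$$\mathbb P\{L<\theta\}\le e^{1-0.6Nf(\theta)}.$$
Let $P=\max_{i\le K}R_i([1,T])/T$, so that $\mathrm{OPT}_{K,1}=T\,\mathbb EP$. A union bound gives $\mathbb P\{P>\theta\}\le-Kf'(\theta)$ for almost every $\theta$. Since $p+q-1\le pq$ for $p,q\in[0,1]$,
$$\mathbb EP-\mathbb EL\le\int_0^1\mathbb P\{P>\theta\}\,\mathbb P\{L<\theta\}\,d\theta\le K\int_0^1-f'(\theta)\,e^{1-0.6Nf(\theta)}\,d\theta\le\frac{5K}N.\qquad∎$$

### 4.3 Lower Bound of Any Algorithm

All bounds in this subsection hold even if the algorithm knows the reservoir.

**Theorem 3.** *Let costs be $1$, and let $K\ge15$.*

*(a) If $KS\le T$, there is a reservoir on which every algorithm in the restless model has*
$$\mathrm{OPT}_{K,S}-\mathbb E\,\mathrm{Rew}\ge\sqrt{KST}/200.$$
*For $S=1$ the same holds in the rested model.*

*(b) If $N\ge K$, there is a reservoir on which every algorithm in the rested model that uses at most $N$ arms has*
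$$\mathrm{OPT}_{K,1}-\mathbb E\,\mathrm{Rew}\ge0.3\,\lfloor KT/(4N)\rfloor.$$

*Proof.* (a) Let $m=\lceil T/S\rceil$ and $\epsilon=\sqrt{K/(240m)}$. Then $K\le m\le2T/S$ and $\epsilon\le1/15$. Cut each arm's path into blocks of length $2m$, with a uniformly random phase. Each block is independently *good* with probability $1/K$. Rewards are conditionally independent Bernoulli variables, with mean $1/2+\epsilon$ in good blocks and $1/2$ elsewhere. This process is stationary.

Condition on the phases. Fix one block of one arm, and let $X\le2m$ count its pulls in the first $T$ rounds. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, so $\mathrm{kl}(1/2,1/2+\epsilon)\le6\epsilon^2$. The chain rule and Fact A.2 give
$$\mathbb E[X\mid\text{good}]\le(2+24m\epsilon^2)\,\mathbb E[X\mid\text{not good}]=(2+K/10)\,\mathbb E[X\mid\text{not good}].$$
Sum over all blocks of all arms. The expected number of pulls in good blocks is at most $T(2+K/10)/(K-1)\le T/4$. So $\mathbb E\,\mathrm{Rew}\le T/2+\epsilon T/4$.

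For the clairvoyant, cut the rounds into at most $S$ windows of length at most $m$. A given arm is good throughout a given window with probability at least $1/(2K)$. So one of the $K$ arms is good throughout with probability at least $1-e^{-1/2}>0.39$. Hence $\mathrm{OPT}_{K,S}\ge T/2+0.39\epsilon T$, and the regret is at least $0.14\epsilon T\ge\sqrt{KST}/200$. For $S=1$, both estimates apply unchanged to the rested model.

(b) Let $b=\lfloor KT/(4N)\rfloor$, and assume $b\ge1$. With probability $1-1/K$, an arm has only zero rewards. Otherwise its rewards have period $T$ and a uniformly random phase, with $b$ consecutive ones and $T-b$ zeros per period. Then $\mathrm{OPT}_{K,1}\ge(1-1/e)b$.

Let $n_i^0$ be the number of pulls that arm $i$ would receive in $T$ rounds if its rewards were replaced by zeros. It is independent of arm $i$. It equals the true number of pulls when arm $i$ is all zeros, so $(1-1/K)\sum_i\mathbb En_i^0\le T$.

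The player sees a one on arm $i$ only if there is a one among its first $n_i^0$ positions. This has probability at most $(b+\mathbb En_i^0)/(KT)$. Each arm yields at most $b$, so
$$\mathbb E\,\mathrm{Rew}\le b\Big(\frac{Nb}{KT}+\frac1{K-1}\Big)\le0.33\,b.\qquad∎$$

**Theorem 4.** *Let $0<\lambda\le1/2$, let $\mu$ be any distribution on $[\lambda,1-\lambda]^2$, and let $B\ge2$. There is a reservoir of ergodic hidden Markov processes, with at most two hidden states and with mean pairs distributed as $\mu$, on which every algorithm in either model has*
$$\mathcal R\ge\frac{\lambda^3}{20}\,\mathbb P\{\Delta\ge\epsilon_B/2\}\,B\epsilon_B-\rho^*-1.$$

*Proof.* **(S1): Construction.** Put $\epsilon=\epsilon_B/2$, $p=\mathbb P\{\Delta<\epsilon\}>0$ and $\kappa=\lambda/2$. A *state* is a point of $[0,1]^2$. It emits an independent Bernoulli reward and cost with those means.

An arm with $\Delta<\epsilon$ is *good*, and it stays in the state given by its mean pair. If $p=1$, Wald's identity gives $\mathcal R\ge-\rho^*$, as required. So assume $p<1$, which implies $\epsilon\le\rho^*$.

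For any other arm, with mean pair $x$, draw $y=(y^r,y^c)$ from $\mu(\cdot\mid\Delta<\epsilon)$. Put
$$x'=\big((\rho^*-\epsilon)y^c,\ y^c\big),\qquad x''=\frac{x-\kappa x'}{1-\kappa}.$$
We call $x'$ the *decoy* of $y$. We have $x'\in[0,1]^2$ and $x''\in[\lambda/2,1]^2$, and both have ratio at most $\rho^*-\epsilon$. The hidden state starts at $x'$ with probability $\kappa$ and at $x''$ otherwise. At each step it is redrawn from this distribution with probability $\gamma$. The arm is stationary with mean pair $x$, and it is ergodic for $\gamma>0$.

**(S2): The case $\gamma=0$.** An arm is now good with probability $p$, and a decoy with probability $w=\kappa(1-p)$. In both cases the associated $y$ has the same distribution.

Let $X_i\le B+1\le2B$ be the cost spent on arm $i$, including the last pull of the game. Let $P_y$ and $Q_y$ be the laws of the play given that arm $i$ is good with mean $y$, or is the decoy of $y$, respectively. One pull of arm $i$ has divergence at most
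$$\frac{(\epsilon y^c)^2}{\lambda(1-\lambda)}\le\frac{2\epsilon^2y^c}\lambda.$$
The chain rule and Wald's identity give $\mathrm{KL}(Q_y\|P_y)\le(2\epsilon^2/\lambda)\,\mathbb E_{Q_y}X_i$. By Fact A.2,
$$\mathbb E_{P_y}X_i\le(2+8B\epsilon^2/\lambda)\,\mathbb E_{Q_y}X_i.$$

By (1), $1/(2B\epsilon)=h(2\epsilon)\ge\lambda\epsilon p$, so $pB\epsilon^2\le1/(2\lambda)$. Let $X_{\rm good}$ and $X_{\rm rest}$ be the expected costs spent on good arms and on all other arms. Averaging over $y$ and summing over $i$ gives
$$X_{\rm good}\le\frac{2+4/\lambda^2}w\,X_{\rm rest}.$$
Since $X_{\rm good}+X_{\rm rest}\ge B$ and $\lambda\le1/2$, we get $X_{\rm rest}\ge\lambda^2wB/5$. Wald's identity then yields
$$\mathbb E\,\mathrm{Rew}\le\rho^*(B+1)-\epsilon X_{\rm rest}\le\rho^*(B+1)-\frac{\lambda^3(1-p)B\epsilon_B}{20}.$$

**(S3): Passing to $\gamma>0$.** Every pull has cost $1$ with conditional probability at least $\lambda/2$. So there is an $n$, independent of $\gamma$ and of the algorithm, such that the expected number of rounds after round $n$ is at most $1/2$.

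The first $n$ rounds involve only the first $n$ positions of the first $n$ arms. They can be coupled with the case $\gamma=0$, except with probability at most $\gamma n^2$. Taking $\gamma=1/(2n^3)$ therefore increases the expected reward by at most $1$. ∎

### 4.4 Discussions

1. **The clairvoyant rate.** For unit costs and $K\ge15$, Theorems 1 and 3(a) match up to a factor $O(\log^2T)$. In the rested model the rate $\sqrt{KT}$ is the usual minimax rate for $K$ i.i.d. arms against their best mean. Given fresh arms, arbitrary dependence and a clairvoyant benchmark together cost at most logarithmic factors.

2. **The price of dependence.** Fix $\mu$ as in Theorem 4, with $\mathbb P\{\Delta>0\}>0$. As $B\to\infty$, Theorems 2(a) and 4 show that the minimax value of $\mathcal R$ over reservoirs with mean distribution $\mu$ is $\Theta(B\epsilon_B)$. Under (2) this is $\Theta(B^{(\beta+1)/(\beta+2)})$, which exceeds the i.i.d. rate of Li and Xia for every $\beta>0$. In the rested model, Greedy attains it with $N=\lceil B^{(\beta+1)/(\beta+2)}\rceil$, knowing only $\beta$ and $B$.

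3. **The number of arms.** Consider rested arms with unit costs and $15\le K\le N\le\sqrt{KT}$. By Theorems 2(c) and 3(b), the minimax regret of a player with $N$ arms against $\mathrm{OPT}_{K,1}$ is $\Theta(KT/N)$. It is linear for $N=O(K)$.

4. **Different arms.** Lemma 3 uses only sums of expectations over the $K$ arms. So Theorem 1 also holds when the clairvoyant has $K$ different stationary processes, arbitrarily correlated with each other. The player needs to be able to start independent copies of them, and it chooses the type of each new arm uniformly at random.

## 5 Extension to Any Budgets

Suppose that $K$ and $\Lambda\ge1$ are given, but $B$ is not.

**Algorithm 4: Any-budget NSL**

For $b=2,4,8,\dots$, run NSL with input $(K,b,\Lambda b)$ on new arms until the cost of that run exceeds $b$.

**Theorem 5.** *For every reservoir and every $B\ge2$, Algorithm 4 satisfies both bounds of Theorem 1 with $T=\Lambda B$, up to a universal constant factor.*

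*Proof.* Let $M,G,\mathcal E$ and $\mathrm{OPT}$ refer to the true budget. Let $M_b,G_b,H_b$ be the parameters of run $b$. Only runs with $b\le2B$ can start, so $M_b\le2M$.

Put $v_b=(\mathrm{OPT}-\mathcal E(H_b,M_b))/B\le\Lambda$. By Lemma 3, every $a\in[0,v_b)$ is $(H_b,M_b)$-attainable. Since $G_b^2=\Lambda^2Kb$,
$$v_b\ge\frac{\mathrm{OPT}}B-\frac{8MG\sqrt S}B-\frac{17M_b^2G_b}b.$$

Let $x_b\le2b$ be the cost of run $b$, up to and including the last pull of the game. Then $B\le\sum_bx_b\le2B$. By Lemma 4, run $b$ earns at least $v_bx_b-19M_b^2G_b$, except on an event of probability at most $3/(\Lambda b)$. Since $v_bx_b\le2\Lambda b$, that event costs at most $6$ in expectation. Therefore
$$\mathbb E\,\mathrm{Rew}\ge\mathrm{OPT}-16MG\sqrt S-\sum_{b\le2B}\big(53M_b^2G_b+6\big)-1.$$
The numbers $G_b$ grow geometrically and are at most $\sqrt2\,G$. So the sum is $O(M^2G)$. ∎

## 6 Conclusion and Future Work

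With an unlimited supply of arms, budgeted bandits can be solved without estimating any arm. Stationarity suffices for square-root regret against a clairvoyant with $K$ arms. The minimax regret against the best ratio is governed by equation (1).

Three questions remain open: (1) whether the logarithmic factors in Theorem 1 are necessary; (2) whether the same rates hold under several budget constraints; (3) how much dependence between the player's arms, such as common market shocks, can be allowed.

## Notations

| Notation | Meaning |
|---|---|
| $B,\ T,\ \Lambda$ | budget, cap on the clairvoyant's pulls, and $T/B$ |
| $K,\ S$ | numbers of arms and segments of the clairvoyant |
| $N$ | number of arms used by Greedy |
| $R(I),\ C(I)$ | reward and cost of an interval |
| $\rho^*,\ \Delta$ | best ratio of means, and an arm's gap to it |
| $h,\ \epsilon_B$ | cost-weighted integrated tail, and the solution of (1) |
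| $a,\ \delta$ | level and margin of a trial |
| $M,\ G,\ D$ | number of margins, and loss allowances of a trial and a sweep |
| $H$ | truncation level in the analysis |

## Appendix A: Preparation

The first fact adapts the covering argument of Wiener (1939).

**Fact A.1.** *Let $(Y(j))_{j\ge1}$ be nonnegative and stationary with finite mean $m$. For every $\eta>0$ and every $T$,*
$$\mathbb E\max_{0\le n\le T}\Big(\sqrt{Y(1)+\dots+Y(n)}-\eta n\Big)\le\frac{2m}\eta.$$

*Proof.* For $x>0$, let $\ell_j(x)$ be the largest integer $n\in[0,T]$ with $Y(j)+\dots+Y(j+n-1)\ge x^2n^2$. Fix an integer $Q$, and consider the nonempty intervals $[j,j+\ell_j(x)-1]$ with $j\le Q$.

Repeatedly select a longest remaining interval, and delete it together with all remaining intervals that meet it. If the selected interval has length $\ell$, fewer than $2\ell$ intervals are deleted, and each has length at most $\ell$. The selected intervals are disjoint and lie in $[1,Q+T]$. Hence
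$$\sum_{j\le Q}\ell_j(x)\le2\sum_{\text{selected}}\ell^2\le\frac2{x^2}\sum_{j\le Q+T}Y(j).$$
Taking expectations, dividing by $Q$ and letting $Q\to\infty$ gives $\mathbb E\,\ell_1(x)\le2m/x^2$.

Let $\phi(x)$ be the maximum in the statement, with $x$ in place of $\eta$. It is piecewise linear and vanishes for large $x$. Where it is differentiable, $-\phi'(x)$ equals the maximizing $n$. This $n$ is at most $\ell_1(x)$, because $\phi(x)\ge0$. So $\phi(\eta)\le\int_\eta^\infty\ell_1(x)\,dx$, and the claim follows by taking expectations. ∎

The second fact is a standard Hellinger change of measure; see, for example, Foster et al. (2021).

**Fact A.2.** *If $P,Q$ are probability measures and $0\le X\le F$ for a constant $F$, then*
$$\mathbb E_PX\le2\,\mathbb E_QX+2F\,\mathrm{KL}(Q\|P).$$

*Proof.* Let $p,q$ be densities with respect to a common measure. Then $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(Q\|P)$. Multiply the first inequality by $X$ and integrate. ∎
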